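# Shapley Value Computation on Consistent ABoxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values score the assertions and axioms of a knowledge base by their contribution to a query answer. Such scores are usually wanted for consistent knowledge bases, whereas the known dichotomies treat an ontology-mediated query as a query over all ABoxes. We ask when the promise of consistency makes the scores tractable. Rewritability into a safe union of conjunctive queries (UCQ) is the wrong criterion: one axiom can make a #P-hard query tractable on consistent ABoxes without changing its answer on any ABox. We prove that, for every $\mathcal{ALCHI}$ TBox, Boolean UCQ and finite ABox signature, computing drastic Shapley values on consistent ABoxes, with exogenous assertions allowed, is in FP or #P-hard in data complexity. The UCQ may be disconnected and contain constants. The dichotomy persists when axioms are also players, and it holds for probabilistic query evaluation. Its criterion is combinatorial, and decidable for $\mathcal{ELHI}_\bot$. The proof goes through a relative form of the Dalvi–Suciu dichotomy, valid in every arity: each UCQ is tractable or #P-hard on each class of databases closed under homomorphic preimages, and a single algorithm, depending only on the query, handles all classes on the tractable side.

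**Keywords:** Shapley value, ontology-mediated query answering, consistency, negative constraints, probabilistic query evaluation, dichotomy

## 1. Introduction

The Shapley value [Sha53] divides the wealth of a cooperative game among its players. In data management, the players are the facts of a database, and a coalition wins if it satisfies a given query [LBKS21]. The resulting *drastic Shapley value* measures how far each fact is responsible for the answer. Its computation reduces to query evaluation on probabilistic databases [DFKM22], and converse reductions are known for connected constant-free queries, among others [BFL24b]. On the probabilistic side, the tractable UCQs are the *safe* ones [DS12, KS21]. Over binary signatures, every homomorphism-closed query that is not equivalent to a UCQ is #P-hard [AC22].

Bienvenu, Figueira and Lafourcade [BFL24a] brought these ideas to ontology-mediated queries (OMQs), whose probabilistic evaluation had been studied by Jung and Lutz [JL12]. For an $\mathcal{ELHI}_\bot$ TBox and a connected constant-free query, they show that Shapley values are tractable if the OMQ rewrites into a safe UCQ, and #P-hard otherwise. They point out that this classification ranges over inconsistent ABoxes too. They also prove that an $(\mathcal{ELHI}_\bot,\mathrm{UCQ})$ OMQ that is not first-order rewritable on consistent ABoxes stays #P-hard on them. Their results do not say what the promise of consistency does for the remaining OMQs. This is the question of the present paper: *when does knowing that the data is consistent with the ontology make responsibility tractable?*

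One might expect the answer to be "when the OMQ has a safe rewriting with respect to consistent ABoxes". We show that this fails for a TBox with one axiom. Constraints can prevent the supports of a query from overlapping in harmful ways while leaving the supports themselves unchanged, and no UCQ rewriting records this.

We therefore make safety a property of the data. For every UCQ, in any arity, we exhibit a class of databases on which Shapley values and probabilities are computable in polynomial time. For any database $M$ outside this class, both problems are #P-hard already on the databases that map homomorphically to $M$. This gives a dichotomy under every set of negative constraints, even an infinite or undecidable one.

For ABoxes we then allow recursion and disjunction, and obtain a dichotomy on consistent ABoxes for all of $(\mathcal{ALCHI},\mathrm{UCQ})$, over any finite ABox signature. For connected constant-free OMQs, the tractability condition is simple: in every consistent ABox, each cluster of overlapping minimal supports must have an individual that occurs in all of its assertions. The dichotomy also covers the most general game of [BFL24a], in which axioms are players alongside assertions. That game was analysed there with the TBox as part of the input, and we classify it for each fixed TBox. For $\mathcal{ELHI}_\bot$, all these classifications are decidable. Like the dichotomy of [BFL24a], ours allow exogenous assertions.

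Other restrictions on instances are known to help. For self-join-free conjunctive queries, functional dependencies enlarge the set of safe queries [OHK09, GS15], and an unsafe plan may be correct on a particular instance [JOS10]. Bounded treewidth gives tractability for all monadic second-order queries, with matching lower bounds for specific queries [ABS16]. We are not aware of an earlier classification of all pairs consisting of a UCQ and a set of negative constraints.

Several of our tools are borrowed. The algorithm is a data-driven version of the inclusion–exclusion and separator rules of Dalvi and Suciu [DS12], and our use of sorts resembles their levelling. The hardness proofs ultimately rest on [DS12, KS21, AC22]. We extract a term from a linear combination using Dedekind's lemma on characters, in the spirit of [CM16, CDM17]. Recovering counts from the Shapley values of padded instances follows [LBKS21, BFL24b].

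Section 2 fixes notation and recalls the results we use. Section 3 defines the problems and gives the one-axiom example, and Section 4 decomposes queries into multiplicative parts. Section 5 proves the dichotomy for UCQs, and Section 6 the one for OMQs. Section 7 discusses what remains open.

## 2. Preliminaries

### 2.1. Databases and Closed Classes

We fix a finite signature $\Sigma$ of relation symbols of positive arity. It is *binary* if all arities are at most two. A *database* is a finite set of $\Sigma$-facts, and an *ABox* is a database over a binary signature. Boolean queries are viewed as functions with values in $\{0,1\}$. A *minimal support* of a query is an inclusion-minimal database satisfying it. Throughout, $C$ is a finite set containing the constants of the query. A query is *$C$-hom-closed* if it is preserved under homomorphisms that fix the constants in $C$.

Let $Z$ be a finite set of constants. Constants outside $Z$ are *free*, and a fact without free constants is *ground*. A *$Z$-map* is a homomorphism that fixes the constants in $Z$ and sends free constants to free constants. If $Z\subseteq Z'$, then every $Z'$-map is a $Z$-map. We write $\downarrow_Z M$ for the class of databases with a $Z$-map to $M$, and $\downarrow M$ for $\downarrow_C M$.

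The *sum* $X\oplus Y$ is the union of $X$ and $Y$ after renaming their free constants apart. It belongs to $\downarrow_Z M$ iff both $X$ and $Y$ do. A *piece* is either a single ground fact, or a non-empty set of non-ground facts that is connected through shared free constants. Every database is the sum of its maximal pieces. We let $\mathcal P_{Z,\ell}$ be the finite set of pieces with at most $\ell$ facts, up to renaming of free constants. All these notions depend on $Z$, which will be clear from context.

A class $\mathcal K$ of databases is *closed* if $M\in\mathcal K$ implies $\downarrow M\subseteq\mathcal K$. For instance, the databases that falsify a given $C$-hom-closed query form a closed class. Closed classes need not be decidable.

### 2.2. Ontology-Mediated Queries

We use the description logic conventions of [BFL24a]. The logic $\mathcal{ALCHI}$ extends $\mathcal{ELHI}_\bot$ with concept negation. For a TBox $\mathcal T$ and a Boolean UCQ $q$, the OMQ $(\mathcal T,q)$ holds on an ABox $X$ if $(X,\mathcal T)\models q$. ABoxes are over $\Sigma$, while $\mathcal T$ and $q$ may use further symbols.

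Every $(\mathcal{ALCHI},\mathrm{UCQ})$ OMQ translates effectively into monadic disjunctive Datalog [BtCLW14]. Constants are treated as answer variables, after a case distinction on which of them occur in the ABox. Such OMQs are therefore $C$-hom-closed and definable in monadic second-order logic (MSO). Inconsistency is the OMQ $(\mathcal T,\exists x\,A(x))$ for a fresh $A$, so *the $\mathcal T$-consistent ABoxes form a closed, MSO-definable class*. OMQs from $(\mathcal{ELHI}_\bot,\mathrm{UCQ})$ also translate effectively into Datalog [EOS+12].

We use two standard facts about MSO [Cou90]. The MSO type of quantifier rank $k$ of $X\oplus Y$ is determined by those of $X$ and $Y$. Moreover, MSO satisfiability over finite structures of a given treewidth is decidable.

### 2.3. Probabilistic Query Evaluation

In the problem $\mathsf{PQE}_Q$, each fact of the input is kept independently with a given rational probability, and the task is to compute the probability of $Q$. In $\mathsf{PQE}_Q(\frac12;1)$, the probabilities are $\frac12$ or $1$. A problem *on $\mathcal K$* comes with the promise that the set of all input facts belongs to $\mathcal K$. Hardness refers to polynomial-time Turing reductions whose oracle calls all respect the promise.

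Let $d=\gamma_1\vee\dots\vee\gamma_n$, where $n\ge1$ and the $\gamma_i$ are non-empty, connected, constant-free conjunctive queries. We recall four notions from [DS12].

- $d$ is *minimised* if each $\gamma_i$ is a core and there is no homomorphism between distinct disjuncts.
- $d$ is *ranked* if its variables can be ordered so that the arguments of every atom are strictly increasing.
- $d$ is *symbol-connected* if the graph linking disjuncts that share a relation symbol is connected.
- A *separator* consists of a variable $x_i$ of each $\gamma_i$ and a position of each symbol $R$, such that every $R$-atom of $\gamma_i$ has $x_i$ at that position.

**Theorem 1.** *Let $d$ be a constant-free hom-closed query. Then $\mathsf{PQE}_d(\frac12;1)$ is #P-hard in each of the following cases.*

*(a) The query $d$ is a minimised, ranked, symbol-connected union as above, and has no separator* ([DS12, §4] and [KS21, Theorem 2.2]).

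*(b) The signature is binary and $d$ is not equivalent to a UCQ* ([AC22, Theorem 4.3 and §8]).

## 3. Shapley Values on Consistent Inputs: Definitions and a First Result

### 3.1. Assertions and Axioms as Players

A *partitioned* database $D=D_{\mathsf n}\uplus D_{\mathsf x}$ is divided into endogenous and exogenous facts, and likewise for a partitioned TBox $\mathcal T=\mathcal T_{\mathsf n}\uplus\mathcal T_{\mathsf x}$. In the game of [BFL24a], the players are the $n$ elements of $D_{\mathsf n}\cup\mathcal T_{\mathsf n}$. Let $v(S)$ be $1$ if the coalition $S$ and the exogenous elements together entail $q$, and $0$ otherwise. The *drastic Shapley value* of a player $\alpha$ is

$$\sum_{S\not\ni\alpha}\frac{|S|!\,(n-1-|S|)!}{n!}\,\bigl(v(S\cup\{\alpha\})-v(S)\bigr).$$

The weight of $S$ equals $\int_0^1p^{|S|}(1-p)^{n-1-|S|}\,dp$, which is the basis of Owen's integral formula [Owe72]. We use it to absorb the axioms into the query.

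A *weighted query* is a finite sum $F=\sum_i w_iQ_i$ of Boolean queries with coefficients $w_i\in\mathbb Q[p]$. Define

$$\widehat F(D)=\sum_{S\subseteq D_{\mathsf n}}p^{|S|}(1-p)^{|D_{\mathsf n}|-|S|}\,F(S\cup D_{\mathsf x})\ \in\ \mathbb Q[p],$$

$$\mathrm{Sh}_F(D,\alpha)=\int_0^1\bigl(\widehat F(D^{+\alpha})-\widehat F(D^{-\alpha})\bigr)\,dp .\tag{1}$$

Here $D^{+\alpha}$ makes the endogenous fact $\alpha$ exogenous, and $D^{-\alpha}$ deletes it. Let $\mathsf{SVC}_F$ be the problem of computing (1). When $F$ is a Boolean query, this is the usual drastic Shapley value computation problem.

Now let $m=|\mathcal T_{\mathsf n}|$, and let $Q_U=(\mathcal T_{\mathsf x}\cup U,q)$ for $U\subseteq\mathcal T_{\mathsf n}$. For $\tau\in\mathcal T_{\mathsf n}$, put

$$F^{\mathsf{as}}=\sum_{U}p^{|U|}(1-p)^{m-|U|}\,Q_U,\qquad F^{\tau}=\sum_{U\not\ni\tau}p^{|U|}(1-p)^{m-1-|U|}\,(Q_{U\cup\{\tau\}}-Q_U).\tag{2}$$

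Grouping the coalitions by their axioms shows that an assertion $\alpha$ has value $\mathrm{Sh}_{F^{\mathsf{as}}}(D,\alpha)$, and that the axiom $\tau$ has value $\int_0^1\widehat{F^\tau}(D)\,dp$.

We shall use the following shorthand.

- $F$ is *tractable on $\mathcal K$* if $\widehat F(D)$ is computable in polynomial time on $\mathcal K$ and, when $F$ is a Boolean query, $\mathsf{PQE}_F$ is in FP on $\mathcal K$. For closed $\mathcal K$, this puts $\mathsf{SVC}_F$ in FP on $\mathcal K$.
- $F$ is *hard on $\mathcal K$* if $\mathsf{SVC}_F$ is #P-hard on $\mathcal K$ and, when $F$ is a Boolean query, so is $\mathsf{PQE}_F(\frac12;1)$.

### 3.2. Tractability without a Safe Rewriting

Our examples use $\Sigma=\{A,B,r\}$ and the queries

$$q_1=\exists x,y\,\bigl(A(x)\wedge r(x,y)\bigr),\qquad q_2=\exists x,y\,\bigl(r(x,y)\wedge B(y)\bigr).$$

**Proposition 2.** *Let $\mathcal T=\{A\sqcap\exists r.B\sqsubseteq\bot\}$ and $Q=(\mathcal T,q_1\vee q_2)$. Then $Q$ is tractable on $\mathcal T$-consistent ABoxes. However, the only monotone query that agrees with $Q$ on these ABoxes is the unsafe UCQ $q_1\vee q_2$.*

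*Proof.* On consistent ABoxes, $Q$ agrees with $q_1\vee q_2$. Every inconsistent ABox contains a set $\{A(a),r(a,b)\}$, which is consistent and satisfies $q_1$. A monotone query that agrees with $Q$ on consistent ABoxes is thus true on all the others, and equals $q_1\vee q_2$. This UCQ falls under Theorem 1(a).

In a consistent ABox, group each $A(a)$ with the assertions $r(a,\cdot)$, and each $B(b)$ with the assertions $r(\cdot,b)$. Consistency makes the groups pairwise disjoint. The query fails iff each group loses either its concept assertion or all of its role assertions. The probability of failure is therefore a product of easily computed factors. ∎

In particular, $Q$ and $q_1\vee q_2$ are the same query, and its Shapley values are #P-hard on arbitrary ABoxes [BFL24b]. The axiom only forbids a match of $q_1$ from overlapping a match of $q_2$.

## 4. Decomposing Queries into Characters

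The proof above expresses the failure of a query as a product. We now show that the queries of interest are linear combinations of functions with this kind of behaviour.

### 4.1. Characters and Expansions

A *$Z$-character* is a function $\chi$ from databases to $\{0,1\}$ such that

$$\chi(\emptyset)=1,\qquad \chi(X\oplus Y)=\chi(X)\chi(Y),\qquad \chi(X)\ge\chi(Y)\ \text{ whenever } X\in{\downarrow_Z Y}.$$

Its *obstructions* are the inclusion-minimal databases on which it vanishes. By multiplicativity, every obstruction is a piece. The *width* of $\chi$ is the supremum of the sizes of its obstructions.

For a piece $P$, let $\omega_P(X)=1$ iff $P$ has no $Z$-map to $X$. The image of $P$ in a sum lies within one summand, so $\omega_P$ is a character, of width at most $|P|$. The characters of width at most $\ell$ are exactly the products of functions $\omega_P$ with $P\in\mathcal P_{Z,\ell}$, the empty product being $1$.

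A *$Z$-form* is a finite sum $\sum_ic_i\chi_i$ of $Z$-characters with coefficients in $\mathbb Q[p]$. Its width is the largest width of its characters.

**Lemma 3.** *Let $g$ be a Boolean query that is preserved under $Z$-maps and whose minimal supports have at most $\ell$ facts. Then $g$ equals a $Z$-form of width at most $\ell$ with integer coefficients, which can be computed from the minimal supports.*

*Proof.* We have $g(X)=1$ iff some minimal support has a $Z$-map to $X$, that is, iff all its maximal pieces do. Let $S$ range over the finitely many minimal supports up to renaming of free constants, and $P$ over the maximal pieces of $S$. Then

$$g=1-\prod_S\Bigl(1-\prod_{P}(1-\omega_P)\Bigr),$$

and it suffices to multiply out. ∎

The lemma applies to every UCQ with constants in $Z$. It also applies to $1-\chi$, where $\chi$ is a $Z'$-character of width at most $\ell$ and $Z'\subseteq Z$. We can therefore expand a character again after fixing more constants.

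**Lemma 4.** *Every MSO-definable $C$-hom-closed query $Q$ equals a $C$-form with integer coefficients, possibly of infinite width.*

*Proof.* Write $X\approx Y$ if $Q(X\oplus E)=Q(Y\oplus E)$ for all $E$. This is a congruence for $\oplus$, and it has finitely many classes by the composition property of MSO types. If $X\in{\downarrow Y}$, then $X\oplus Y\oplus E$ and $Y\oplus E$ map to each other, so $X\oplus Y\approx Y$. In particular $X\oplus X\approx X$.

The classes $[X]$ thus form a finite join-semilattice with least element $[\emptyset]$, and $X\in{\downarrow Y}$ implies $[X]\le[Y]$. For each class $y$, the indicator function of $[X]\le y$ is consequently a character. The matrix of the order relation is unitriangular, so these indicators span all integer-valued functions of $[X]$. The query $Q$ is such a function. ∎

### 4.2. Cancellation below a Database

Let $f$ be a $Z$-form and $M$ a database. Put two characters of $f$ in the same *group* if they agree on all of $\downarrow_Z M$. The *total* of a group is the sum of its coefficients. A character *survives on $M$* if the total of its group is not the zero polynomial.

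**Lemma 5.** *Let $\chi$ be a character of $f$ whose group has total $c$. There are finitely many databases $E_j\in{\downarrow_Z M}$ and integers $\lambda_j$ such that*

$$\sum_j\lambda_j\,f(X\oplus E_j)=c\,\chi(X)\qquad\text{for all }X\in{\downarrow_Z M}.\tag{3}$$

*Moreover, the restrictions to $\downarrow_Z M$ of the surviving characters depend only on the values of $f$ on $\downarrow_Z M$.*

*Proof.* Let $\chi=\chi_1,\chi_2,\dots,\chi_k$ represent the groups. For $i\ge2$, choose $X_i\in{\downarrow_Z M}$ with $\chi_1(X_i)\ne\chi_i(X_i)$. For a character $\psi$, consider

$$\prod_{i=2}^k\frac{\psi(X_i)-\chi_i(X_i)}{\chi_1(X_i)-\chi_i(X_i)}.$$

This equals $1$ for $\psi=\chi_1$ and $0$ for $\psi=\chi_2,\dots,\chi_k$. By multiplicativity it expands to $\sum_j\lambda_j\psi(E_j)$, where the $E_j$ are the sums of subfamilies of the $X_i$ and the $\lambda_j$ do not depend on $\psi$. Since $\chi_i(X\oplus E_j)=\chi_i(X)\chi_i(E_j)$, we obtain (3).

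If two forms agree on $\downarrow_Z M$, apply (3) with $X=\emptyset$ to their difference. Every group of the difference has total zero, which gives the last statement. ∎

Taking expectations in (3), we get for every partitioned $D\in{\downarrow_Z M}$ that

$$\sum_j\lambda_j\,\widehat f(D\oplus E_j)=c\,\widehat\chi(D).\tag{4}$$

Here all facts of $E_j$ are exogenous, including any ground fact that also occurs in $D$.

## 5. A Dichotomy for UCQs on Closed Classes

In this section the arities are arbitrary.

**Theorem 6.** *Let $F$ be a UCQ, or more generally a weighted sum of UCQs, with constants in $C$. There is a closed class $\mathrm{Safe}_F$ such that:*

1. *$F$ is tractable on $\mathrm{Safe}_F$;*
2. *$F$ is hard on $\downarrow M$ for every $M\notin\mathrm{Safe}_F$.*

*Hence, on any closed class $\mathcal K$, the query $F$ is tractable if $\mathcal K\subseteq\mathrm{Safe}_F$, and hard otherwise.*

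We first give an evaluation procedure that may fail. We then show that every failure yields a hardness proof.

### 5.1. The Evaluation Procedure

Let $\chi$ be a $Z$-character and $M$ a database. Link two obstructions contained in $M$ if they share a fact. A *block* of $\chi$ in $M$ is the union of the obstructions in a connected component of this graph. Blocks are pairwise disjoint, and

$$\chi(S)=\prod_{\Delta\text{ a block}}\chi(S\cap\Delta)\qquad\text{for all }S\subseteq M.\tag{5}$$

Since obstructions are pieces, a block either is a single ground fact or contains no ground fact. A *centre* of a set of facts is a free constant that occurs in all of them. A block is *bad* if it is not ground and has no centre.

Suppose that each fact $\beta\in M$ is kept independently with probability $x_\beta$. Given a $Z$-form $f$ of width at most $\ell$, the procedure $\mathrm{Eval}(f,Z,M)$ tries to build an arithmetic formula for the expected value of $f$.

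1. Compute the groups of $f$ on $M$. Keep one representative $\chi$ of each group with non-zero total $c_\chi$.
2. Compute the blocks in $M$ of each representative. If one of them is bad, **fail**.
3. For a ground block $\Delta=\{\beta\}$ of $\chi$, set $e_{\chi,\Delta}=1-x_\beta$. For any other block $\Delta$, choose a centre $a$, expand $\chi$ into a $(Z\cup\{a\})$-form $g$ by Lemma 3, and set $e_{\chi,\Delta}=\mathrm{Eval}(g,Z\cup\{a\},\Delta)$. If this call fails, **fail**.
4. Return $\sum_\chi c_\chi\prod_\Delta e_{\chi,\Delta}$.

All choices are made by some fixed deterministic rule.

**Lemma 7.** *For a fixed $C$-form $f$ of finite width $\ell$, the call $\mathrm{Eval}(f,C,M)$ runs in polynomial time. If it does not fail, it returns the expected value of $f$.*

*Proof.* Every subset of $M$ lies in $\downarrow_Z M$, so Step 1 preserves the expected value. Correctness then follows by induction from (5) and the disjointness of blocks.

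In each recursive call, all constants of $Z\setminus C$ occur in every fact of the current database. The recursion depth is therefore at most the maximum arity. In particular $|\mathcal P_{Z,\ell}|$ is bounded by a constant, and so is the size of each expansion.

Two characters of width at most $\ell$ agree on $\downarrow_Z M$ iff they agree on the members of $\mathcal P_{Z,\ell}$ that map to $M$. Indeed, if $\chi(X)=0$ and $\chi'(X)=1$, then an obstruction of $\chi$ inside $X$ also distinguishes them. Step 1 thus takes polynomial time. Step 2 only inspects subsets of $M$ of size at most $\ell$. Each call makes $O(|M|)$ further calls, so the whole recursion has polynomial size. ∎

### 5.2. Bad Blocks

Call a character $\chi$ *counting-hard* on a class if computing $\widehat\chi(D)$ at $p=\frac12$ is #P-hard on that class. The next lemma turns a single bad block into a family of hard instances. The idea is to use the facts of the block as relation symbols.

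**Lemma 8.** *Let $\chi$ be a $Z$-character with a bad block $\Delta$ in $M$. If $\chi$ has finite width or $\Sigma$ is binary, then $\chi$ is counting-hard on $\downarrow_Z M$.*

*Proof.* Order the free constants of $\Delta$. For each $\beta\in\Delta$, with distinct free constants $b_1<\dots<b_k$, introduce a symbol $R_\beta$ of arity $k\ge1$. Let $X$ be a database over these symbols. Obtain a $\Sigma$-database $X^\sharp$ by replacing each fact $R_\beta(u_1,\dots,u_k)$ with the copy of $\beta$ in which each $b_t$ is renamed to a fresh free constant $(u_t,b_t)$. The following properties are immediate:

- the facts of $X$ and $X^\sharp$ correspond bijectively;
- the projection $(u,b)\mapsto b$ is a $Z$-map from $X^\sharp$ to $\Delta$;
- a homomorphism from $X$ to $Y$ induces a $Z$-map from $X^\sharp$ to $Y^\sharp$;
- disjoint unions are sent to sums.

Hence $d(X)=1-\chi(X^\sharp)$ is a constant-free hom-closed query, and $\mathsf{PQE}_d(\frac12;1)$ reduces to computing $\widehat\chi$ at $\frac12$ on $\downarrow_Z M$. It suffices to show that Theorem 1 applies to $d$.

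If $\chi$ has finite width, then the minimal supports of $d$ have bounded size, and $d$ is a UCQ. So if $d$ is not a UCQ, then $\Sigma$ is binary, the new signature is binary too, and Theorem 1(b) applies.

Assume now that $d=\gamma_1\vee\dots\vee\gamma_n$ is a minimised UCQ, and view each $\gamma_i$ as a database. As $d(\emptyset)=0$, no $\gamma_i$ is empty. By multiplicativity, some connected component of $\gamma_i$ satisfies $d$. By minimisation, this component is all of $\gamma_i$. We check the three remaining hypotheses of Theorem 1(a).

*The query $d$ is ranked.* Obtain $\gamma_i'$ from $\gamma_i$ by replacing each atom $R_\beta(u_1,\dots,u_k)$ with $R_\beta((u_1,b_1),\dots,(u_k,b_k))$. Then $\gamma_i'$ maps to $\gamma_i$, and $(\gamma_i')^\sharp$ is a renaming of $\gamma_i^\sharp$. So $\gamma_i'$ satisfies $d$, and some $\gamma_j$ maps to it. Minimisation forces $j=i$. Fix a homomorphism $h\colon\gamma_i\to\gamma_i'$, and call the second component of $h(u)$ the *sort* of $u$. In every $R_\beta$-atom of $\gamma_i$, the $t$-th argument has sort $b_t$. Ordering the variables by sort shows that $d$ is ranked.

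*The query $d$ is symbol-connected.* For $S\subseteq\Delta$, let $X_S=\{R_\beta(b_1,\dots,b_k):\beta\in S\}$. Then $X_S^\sharp$ is a renaming of $S$. If $O\subseteq\Delta$ is an obstruction, then $X_O$ is a minimal support of $d$. Some disjunct therefore maps onto $X_O$, and it uses exactly the symbols $R_\beta$ with $\beta\in O$. Because $\Delta$ is a block, the disjuncts obtained in this way are symbol-connected and together use every symbol. Any other disjunct shares a symbol with one of them.

*The query $d$ has no separator.* Suppose that it has one, with variables $x_i$. If $\gamma_i$ uses $R_\beta$, then the sort of $x_i$ is the free constant of $\beta$ at the position chosen for $R_\beta$. Two disjuncts sharing a symbol thus have separator variables of the same sort. By symbol-connectedness, all the $x_i$ have the same sort $a$. Since every symbol is used, $a$ occurs in every $\beta\in\Delta$. So $a$ is a centre of $\Delta$, a contradiction. ∎

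### 5.3. From Characters to Shapley Values

We first lift hardness through the recursion, and then transfer it to the Shapley value.

**Lemma 9.** *If $\mathrm{Eval}(f,Z,M)$ fails, then some character of $f$ survives on $M$, has a non-ground obstruction in $M$, and is counting-hard on $\downarrow_Z M$.*

*Proof.* We use induction on the recursion. A failure in Step 2 is covered by Lemma 8.

Otherwise, a call $\mathrm{Eval}(g,Z\cup\{a\},\Delta)$ fails, where $g$ is the expansion of a surviving character $\chi$ and $\Delta$ is a non-ground block of $\chi$. By induction, some character $\psi$ of $g$ survives on $\Delta$ and is counting-hard on $\downarrow_{Z\cup\{a\}}\Delta$. The total of its group is a non-zero integer. As $g=\chi$, equation (4) computes $\widehat\psi(D)$ at $\frac12$ from a constant number of values of $\widehat\chi$ at $\frac12$. The instances involved lie in $\downarrow_{Z\cup\{a\}}\Delta\subseteq{\downarrow_Z M}$. Hence $\chi$ is counting-hard on $\downarrow_Z M$. ∎

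**Lemma 10.** *Let the weighted query $F$ be given by a $C$-form of any width, with integer coefficients if $F$ is a Boolean query. Suppose that a character $\chi$ survives on $M$, has a non-ground obstruction $O\subseteq M$, and is counting-hard on $\downarrow M$. Then $F$ is hard on $\downarrow M$.*

*Proof.* Take $c\ne0$, $E_j$ and $\lambda_j$ from Lemma 5. If $F$ is a Boolean query, then $c$ is an integer, and (4) at $p=\frac12$ shows that $\mathsf{PQE}_F(\frac12;1)$ is #P-hard on $\downarrow M$.

For the Shapley value, pick $\alpha\in O$. Let $G$ be the database $O$ with $\alpha$ as its only endogenous fact. Since $O$ is an obstruction,

$$\widehat\chi(G^{+\alpha})=0,\qquad\widehat\chi(G^{-\alpha})=1,\qquad\widehat\chi(G)=1-p.$$

Given a partitioned $D\in{\downarrow M}$, let $D_t$ be the sum of $G$, $D$ and $t$ further copies of $G$. As $G$ has no ground facts, these summands share no fact, so $\widehat\chi$ is multiplicative over them. All databases $D_t\oplus E_j$ lie in $\downarrow M$. By (1) and (4), with $\alpha$ taken in the first copy of $G$,

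$$\sum_j\lambda_j\,\mathrm{Sh}_F(D_t\oplus E_j,\alpha)=-\int_0^1c\;\widehat\chi(D)\,(1-p)^t\,dp .\tag{6}$$

The polynomial $c\,\widehat\chi(D)$ has degree at most $\delta=\deg c+|D_{\mathsf n}|$. Write it as $\sum_{s=0}^\delta y_s(1-p)^s$. For $t=0,\dots,\delta$, equation (6) gives the value of $\sum_sy_s/(s+t+1)$. The matrix of this system is the Hilbert matrix, which is invertible. We can thus recover $c\,\widehat\chi(D)$ in polynomial time, divide by the polynomial $c$, and evaluate at $\frac12$. ∎

*Proof of Theorem 6.* By Lemma 3, $F$ equals a $C$-form $f$ of finite width. Let $\mathrm{Safe}_F$ consist of the databases $M$ such that $\mathrm{Eval}(f,C,X)$ succeeds for every $X\in{\downarrow M}$. This class is closed.

On $\mathrm{Safe}_F$, Lemma 7 gives a formula of polynomial size. Substituting the input probabilities for the $x_\beta$ solves $\mathsf{PQE}_F$. Substituting $p$ for endogenous facts and $1$ for exogenous ones gives $\widehat F(D)$.

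If $M\notin\mathrm{Safe}_F$, the procedure fails on some $X\in{\downarrow M}$. By Lemmas 9 and 10, $F$ is hard on $\downarrow X\subseteq{\downarrow M}$. ∎

Unless $\#\mathrm P\subseteq\mathrm{FP}$, the class $\mathrm{Safe}_F$ is the largest closed class on which $F$ is tractable. The algorithm never consults the constraints that define $\mathcal K$. The theorem applies, for example, to UCQs under linear existential rules with negative constraints, since these are UCQ-rewritable [CGL12] and their consistent databases form a closed class. It also includes the unconstrained case of Shapley values for arbitrary UCQs, which is listed as open in [BFL24a].

## 6. A Dichotomy for OMQs on Consistent ABoxes

From now on $\Sigma$ is binary. Forms may have infinite width, so the procedure cannot be run on them directly. On the other hand, its success can now be described without recursion.

### 6.1. Tangled ABoxes

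An ABox $M$ is *tangled* for a $C$-form $f$ if some character that survives on $M$ has a bad block in $M$. By Lemma 5, this depends only on the values of $f$ on $\downarrow M$. We may therefore speak of ABoxes that are tangled for a weighted query.

Put $N=|\Sigma|(2|C|+1)+2|\Sigma|\cdot4^{|\Sigma|}$.

**Lemma 11.** *An obstruction of a $C$-character that is ground or has a centre contains at most $N$ facts.*

*Proof.* A ground obstruction is a single fact. Let $O$ be an obstruction with centre $a$. At most $|\Sigma|(2|C|+1)$ of its facts have $a$ as their only free constant. Any other free constant $b$ occurs only in facts $R(a,b)$ and $R(b,a)$. There are at most $2|\Sigma|$ such facts, and at most $4^{|\Sigma|}$ possible patterns of them. If two constants $b\ne b'$ had the same pattern, sending $b'$ to $b$ would give a $C$-map from $O$ to a proper subset. The character would vanish on that subset, contradicting minimality. ∎

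**Theorem 12.** *Let $\Sigma$ be binary, let $F$ be a weighted sum of MSO-definable $C$-hom-closed queries, and let $\mathcal K$ be a closed class. If $\mathcal K$ contains an ABox that is tangled for $F$, then $F$ is hard on $\mathcal K$. Otherwise, $F$ agrees on $\mathcal K$ with a form of width at most $N$, and is tractable on $\mathcal K$.*

*Proof.* By Lemma 4, $F$ equals a $C$-form $f$. The first statement follows from Lemmas 8 and 10.

Suppose that no member of $\mathcal K$ is tangled. For a character $\chi$, let $\chi^N$ be the product of the $\omega_O$ over its obstructions $O$ with at most $N$ facts. Obtain $f^N$ from $f$ by replacing each $\chi$ with $\chi^N$. Fix $M\in\mathcal K$. We show that $f^N=f$ on $\downarrow M$.

Characters that agree on $\downarrow M$ have the same obstructions in $\downarrow M$, so their truncations also agree there. Groups with total zero thus still cancel after truncation.

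Now let $\chi$ survive on $M$, and suppose that it has an obstruction $O\in{\downarrow M}$ with more than $N$ facts. We have $\downarrow(M\oplus O)={\downarrow M}$, so $M\oplus O$ belongs to $\mathcal K$ and $\chi$ survives on it. By Lemma 11, the block of $M\oplus O$ containing the copy of $O$ is bad. This makes $M\oplus O$ tangled, a contradiction. Hence $\chi=\chi^N$ on $\downarrow M$, and so $f=f^N$ on $\downarrow M$.

It follows that $M$ is not tangled for $f^N$ either. The outermost call of $\mathrm{Eval}(f^N,C,M)$ therefore passes Step 2. In the recursive calls, every fact contains a previously chosen centre, and so has at most one free constant. Each non-ground block then has exactly one free constant, which is a centre. The procedure succeeds, and Lemma 7 gives tractability as in Theorem 6. ∎

### 6.2. The Main Dichotomy

**Theorem 13.** *Fix a finite ABox signature, a partitioned $\mathcal{ALCHI}$ TBox $\mathcal T$, and a Boolean UCQ $q$, possibly disconnected and with constants. Consider the following problems on $\mathcal T$-consistent ABoxes, each with its associated weighted query.*

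| Problem | Weighted query |
|---|---|
| Drastic Shapley value of a given assertion | $F^{\mathsf{as}}$ |
| Drastic Shapley value of a fixed axiom $\tau\in\mathcal T_{\mathsf n}$ | $F^\tau$ |
| $\mathsf{PQE}_{(\mathcal T,q)}$ and $\mathsf{PQE}_{(\mathcal T,q)}(\frac12;1)$ | $(\mathcal T,q)$ |

*Each problem is #P-hard if some $\mathcal T$-consistent ABox is tangled for its weighted query, and is in FP otherwise.*

*Proof.* By Section 2.2, Theorem 12 applies to the three weighted queries and the class of consistent ABoxes. This settles the first and last rows.

The value of $\tau$ is $\int_0^1\widehat{F^\tau}(D)\,dp$, which is in FP when $F^\tau$ is tractable. Conversely, $\mathrm{Sh}_{F^\tau}(D,\alpha)$ is the difference between the values of $\tau$ on $D^{+\alpha}$ and on $D^{-\alpha}$. Both ABoxes are consistent when $D$ is, so hardness transfers as well. ∎

When all axioms are exogenous, $F^{\mathsf{as}}=(\mathcal T,q)$, so Shapley values and probabilities have the same classification. In the tractable case, the OMQ agrees on consistent ABoxes with a form of finite width, and hence with a first-order query. This recovers the hardness theorem for non-rewritable OMQs of [BFL24a, §6] and extends it to $\mathcal{ALCHI}$. Note also that the algorithm exploits consistency without constructing a model, a task that can be NP-hard in $\mathcal{ALCHI}$.

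For connected OMQs, the criterion can be stated without characters. In $\mathcal{ELHI}_\bot$, the connectedness hypothesis below holds whenever $q$ is connected [BFL24a, §5].

**Corollary 14.** *Let $Q=(\mathcal T,q)$ be a constant-free $(\mathcal{ALCHI},\mathrm{UCQ})$ OMQ over a finite ABox signature, whose minimal supports are non-empty and connected. Suppose that, in every consistent ABox, every family of minimal supports that is connected through shared assertions has an individual occurring in all of its assertions. Then $\mathsf{SVC}_Q$ is in FP on consistent ABoxes. Otherwise it is #P-hard on them.*

*Proof.* The function $\chi=1-Q$ is an $\emptyset$-character whose obstructions are the minimal supports of $Q$. In the form $1-\chi$, it survives on every ABox in which it has a block. Apply Theorem 13 with $\mathcal T_{\mathsf n}=\emptyset$. ∎

With endogenous axioms, the classification cannot be read off the complexities of the individual OMQs $Q_U$, because their hard parts may cancel.

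**Example 15.** Keep $\Sigma$, $q_1$ and $q_2$ from Section 3.2, and let $q_0=\exists x,y\;r(x,y)$. Let the TBox consist of two endogenous axioms $\tau_i=(\top\sqsubseteq S_i)$, for $i=1,2$. Write $s_i=\exists z\,S_i(z)$, and take

$$q=(s_1\wedge q_1)\vee(s_1\wedge q_2)\vee(s_2\wedge q_1\wedge q_2)\vee(s_1\wedge s_2\wedge q_0).$$

Then $Q_\emptyset=0$, $Q_{\{\tau_1\}}=q_1\vee q_2$, $Q_{\{\tau_2\}}=q_1\wedge q_2$ and $Q_{\{\tau_1,\tau_2\}}=q_0$. The ABox $M=\{A(a),r(a,b),B(b)\}$ is tangled for both one-axiom OMQs, through the character $(1-q_1)(1-q_2)$. Nevertheless,

$$F^{\mathsf{as}}=p(1-p)(q_1+q_2)+p^2q_0 .$$

None of the characters $1-q_i$ ever has a bad block, so the values of assertions are in FP. On the other hand,

$$F^{\tau_1}=(q_1\vee q_2)+p\,(q_0-q_1-q_2).$$

Here $(1-q_1)(1-q_2)$ survives on $M$, so the value of $\tau_1$ is #P-hard. If the third disjunct of $q$ is deleted, the values of assertions become #P-hard too, although the full OMQ is still just $q_0$. △

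### 6.3. Deciding the Dichotomy

We first show that, for forms of finite width, tangled ABoxes have small witnesses.

**Proposition 16.** *Over a binary signature, every ABox that is tangled for a $C$-form of width at most $\ell$ has a tangled subset with at most $\ell(|\mathcal P_{C,\ell}|+2)+2|\Sigma|$ facts.*

*Proof.* Let $\chi$ survive on $M$ and have a bad block there. Within this block, choose a minimal non-empty family $\mathcal O$ of obstructions that is connected through shared facts and whose union has no centre.

If $|\mathcal O|\le2$, the union has at most $2\ell$ facts. Otherwise, take two leaves $O_1,O_2$ of a spanning tree of $\mathcal O$. Each family $\mathcal O\setminus\{O_i\}$ is connected, so its union has a centre $a_i$. We have $a_1\ne a_2$, since $\bigcup\mathcal O$ has no centre. Every fact of the remaining members contains both $a_1$ and $a_2$, and there are at most $2|\Sigma|$ such facts. In both cases, $|\bigcup\mathcal O|\le2\ell+2|\Sigma|$.

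Let $M_0\subseteq M$ consist of $\bigcup\mathcal O$ and one image of each $P\in\mathcal P_{C,\ell}$ that maps to $M$. The same members of $\mathcal P_{C,\ell}$ map to $M_0$ and to $M$. By the test in the proof of Lemma 7, the groups are unchanged, so $\chi$ survives on $M_0$. The block of $M_0$ containing $\bigcup\mathcal O$ is bad. ∎

Each UCQ over a binary signature thus comes with a computable finite list of ABoxes. It is tractable on a closed class that contains none of them, and hard on every other closed class.

**Theorem 17.** *Given a finite ABox signature, a partitioned $\mathcal{ELHI}_\bot$ TBox and a Boolean UCQ, one can decide, for each problem of Theorem 13, which case applies.*

*Proof.* Let $F$ be the relevant weighted query and $\mathcal K$ the class of consistent ABoxes. The *profile* of an ABox lists the values on it of all $Q_U$, for $U\subseteq\mathcal T_{\mathsf n}$, and of all $\omega_P$, for $P\in\mathcal P_{C,N}$. We first compute the set of profiles that occur in $\mathcal K$.

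Each $Q_U$ is effectively equivalent to a Datalog program. Unfolding derivation trees gives a computable $k$ with the following property. Whenever $X$ satisfies $Q_U$, some ABox $X_U$ of treewidth at most $k$ satisfies $Q_U$ and has a homomorphism to $X$ that fixes $C$. For each $c\in C$, identify with $c$ all constants of $X_U$ that are sent to $c$. This preserves $Q_U$ and turns the homomorphism into a $C$-map. After deleting the constants in $C$, the treewidth is still at most $k$.

For $X\in\mathcal K$, let $X'$ be the sum of these ABoxes $X_U$, for all $Q_U$ true on $X$, and of all $P\in\mathcal P_{C,N}$ that map to $X$. Then $X'\in{\downarrow X}$. So $X'$ is consistent and has the same profile as $X$, and its treewidth is at most $\max(k,2N)+|C|$. Being consistent and having a given profile is effectively expressible in MSO. We can therefore decide which profiles occur.

The profile determines the value of $F$. Check whether, among the profiles that occur, this value is already determined by the $\omega_P$. If not, then $F$ agrees on $\mathcal K$ with no form of width at most $N$. By Theorem 12, $\mathcal K$ contains a tangled ABox.

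If so, interpolation gives a polynomial in the $\omega_P$, with coefficients in $\mathbb Q[p]$, that agrees with $F$ on $\mathcal K$. This polynomial is a form $f$ of width at most $N$. By Lemma 5, the same members of $\mathcal K$ are tangled for $f$ and for $F$. By Proposition 16, it remains to test finitely many ABoxes for consistency and for being tangled. The latter test is carried out by Steps 1 and 2 of $\mathrm{Eval}$. ∎

## 7. Discussion and Future Work

The promise of consistency can lower the complexity of Shapley value computation in a way that UCQ rewritings do not detect. For $(\mathcal{ALCHI},\mathrm{UCQ})$, the deciding question is whether the TBox excludes all tangled ABoxes, and the same criterion classifies the values of axioms. When the answer is positive, the values can be computed without any reasoning at run time.

Our decision procedure is limited to Horn TBoxes and passes through MSO satisfiability, so it gives no useful complexity bound. It would be interesting to find the exact complexity and to extend decidability to $\mathcal{ALCHI}$. Our reductions also use exogenous facts, and we make no claim about the purely endogenous setting.

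Two extensions of the ontology language seem to need new ideas. For recursive existential rules of higher arity, we would need counterparts of both Theorem 1(b) and Lemma 11. With functional roles, the consistent ABoxes no longer form a closed class, and the picture changes. If $r$ is functional, the query $A(c)$ under $\exists r.A\sqsubseteq A$ only inspects the unique $r$-walk from $c$. It is therefore tractable on consistent ABoxes, although it is not first-order rewritable on them.
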